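# Optimal Coalition Size in Self-Financed Strictly Proper Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters paid by a self-financed competitive scoring rule can earn a riskless surplus by coordinating their reports. Chun and Shachter (2011) concluded that, in a large exchangeable population with equal wagers, the most profitable coalition contains half of the players. We determine how far the optimum can be from one half. For a continuous strictly proper rule, an event with $m$ states, and $n$ exchangeable players with equal wagers, a coalition maximizing expected surplus has between $(n-1)/2$ and $m(n+1)/(m+1)$ members, provided the maximum is positive and finite. Under the logarithmic rule, independent and identically distributed forecasts can attain the upper bound to within one player for every $n>m$. Moreover, every fraction in $[1/2,\,m/(m+1)]$ is the limiting optimum for some fixed distribution. The one-half rule therefore needs a further hypothesis, and for a fixed distribution integrable scores suffice. When forecasts are known before the coalition is chosen, the largest possible optimum falls to $n/2+\Theta(\sqrt{mn})$ for $n\ge 400m$.

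## 1 Introduction

A decision maker who wants probabilistic forecasts from a group need not subsidize them. The competitive scoring rules of Kilgour and Gerchak (2004) and the weighted-score mechanisms of Lambert et al. (2008) pay each player according to the difference between his score and the group's average score. The payments sum to zero, and a risk neutral player acting alone does best by reporting his belief.

Players acting together can do better. Extending an observation of French (1985), Chun and Shachter (2011) showed that a coalition whose members disagree can raise its total payment in every state by submitting a common report. An intermediary who collects forecasts and enters them on the players' behalf can keep this surplus for herself.

Later work has studied how to compute the common report and how to design other mechanisms. Neyman and Roughgarden (2021a) characterized the report that maximizes the guaranteed surplus. Chen et al. (2014) removed individual arbitrage from wagering mechanisms. Freeman et al. (2020) prevented arbitrage by coalitions when reports are bounded away from zero and one, and Neyman and Roughgarden (2021b) did so without that restriction.

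A different question is how much of the market an intermediary wants to control. This matters to the decision maker, who never sees the individual forecasts of coalition members. In a self-financed mechanism the surplus is paid by the players outside the coalition, so the intermediary does not want everyone. Theorem 5 of Chun and Shachter states that, with many players, equal wagers and exchangeable forecasts, she wants half. We know of no subsequent result on this question.

In this paper we find the range of possible answers for continuous strictly proper rules. The range depends on the number of states $m$. With equal wagers, the optimal coalition has at most $m(n+1)/(m+1)$ members, whatever the distribution of forecasts. Under the logarithmic rule it can be that large, up to rounding. Among 100 players with independent and identically distributed (i.i.d.) forecasts, the optimum can be 67 for a binary event and 91 for an event with ten states, and it can never be larger.

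The effect can persist as the population grows. For each fraction between $1/2$ and $m/(m+1)$ we give a single distribution whose optimal coalitions converge to that fraction. These examples satisfy the stated hypotheses of Chun and Shachter's theorem and have finite expected surplus. Their proof implicitly assumes that individual scores have finite expectations. We confirm their conclusion under that assumption and, for square-integrable scores, find the best exponent in its error term.

Section 2 gives notation and earlier results. Section 3 proves the general bounds, and section 4 constructs the examples that attain them. Section 5 treats integrable scores and known forecasts, two settings in which the optimum cannot be much more than half. Section 6 concludes.

## 2 Self-Financed Mechanisms and the Surplus from Cooperation

An event has states $E_1,\dots,E_m$, where $m\ge2$. Each player $i\in\mathcal N=\{1,\dots,n\}$ has a wager $w_i>0$ and a forecast $\mathbf p_i$ in the simplex $\Delta_m$. A *coalition* is a set $\mathcal C\subseteq\mathcal N$, with size $c=|\mathcal C|$ and total wager $w_{\mathcal C}$. When wagers are equal we take $w_i=1$. We write $\mathbf e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones in $\mathbb R^m$.

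A scoring rule assigns to a report $\mathbf r$ the vector of scores $\mathbf s(\mathbf r)$, with components $s_j(\mathbf r)=S(\mathbf r,E_j)\in[-\infty,\infty)$. With the convention $0\cdot(-\infty)=0$, let

$$G(\mathbf x)=\mathbf x\cdot\mathbf s(\mathbf x),\qquad D(\mathbf x,\mathbf r)=G(\mathbf x)-\mathbf x\cdot\mathbf s(\mathbf r).$$

Throughout the paper we make three assumptions.

- The rule is *continuous*: each $s_j$ is a continuous map into $[-\infty,\infty)$, and $G$ is finite and continuous.
- The rule is *strictly proper*: $D(\mathbf x,\mathbf r)>0$ whenever $\mathbf r\ne\mathbf x$.
- Each player's forecast has finite scores.

These cover all real-valued continuous strictly proper rules, including the quadratic and spherical rules. They also cover the logarithmic rule $s_j(\mathbf r)=\log r_j$ with positive forecasts.

The *self-financed competitive mechanism* pays

$$\Pi_i(\mathbf r_1,\dots,\mathbf r_n,E_j)=w_is_j(\mathbf r_i)-\frac{w_i}{w_{\mathcal N}}\sum_{k\in\mathcal N}w_ks_j(\mathbf r_k).$$

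Suppose that the members of $\mathcal C$ report $\mathbf r_i$ in place of $\mathbf p_i$. As in Theorem 4 of Chun and Shachter (2011), their total payment in state $E_j$ changes by

$$\left(1-\frac{w_{\mathcal C}}{w_{\mathcal N}}\right)\sum_{i\in\mathcal C}w_i\,[s_j(\mathbf r_i)-s_j(\mathbf p_i)],$$

whatever the others report. The largest *surplus from cooperation* they can guarantee is therefore $(1-w_{\mathcal C}/w_{\mathcal N})V(\mathcal C)$, where

$$V(\mathcal C)=\sup_{(\mathbf r_i)}\ \min_j\ \sum_{i\in\mathcal C}w_i\,[s_j(\mathbf r_i)-s_j(\mathbf p_i)],\qquad V(\emptyset)=0.$$

The following formula is essentially due to Neyman and Roughgarden (2021a, section 4). We include a proof under our assumptions.

**Lemma 1** (Guaranteed Surplus). *For every nonempty coalition,*

$$V(\mathcal C)=\min_{\mathbf x\in\Delta_m}\sum_{i\in\mathcal C}w_iD(\mathbf x,\mathbf p_i),\tag{1}$$

*and the members attain $V(\mathcal C)$ by all reporting a minimizer $\mathbf q$.*

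*Proof.* A minimum over states is at most an average under $\mathbf x$, and $\mathbf x\cdot\mathbf s(\mathbf r_i)\le G(\mathbf x)$. Hence $V(\mathcal C)$ is at most the right side of (1).

For the converse, let $\bar{\mathbf s}=\sum_{i\in\mathcal C}w_i\mathbf s(\mathbf p_i)/w_{\mathcal C}$, and let $\mathbf q$ minimize $G(\mathbf x)-\mathbf x\cdot\bar{\mathbf s}$, with value $v$. Put $\mathbf q_t=(1-t)\mathbf q+t\mathbf e_j$ for $0<t<1$. Since $\mathbf q\cdot\mathbf s(\mathbf q_t)\le G(\mathbf q)$,

$$v\le G(\mathbf q_t)-\mathbf q_t\cdot\bar{\mathbf s}\le(1-t)v+t\,[s_j(\mathbf q_t)-\bar s_j].$$

Thus $s_j(\mathbf q_t)-\bar s_j\ge v$. Letting $t\to0$ shows that $\mathbf s(\mathbf q)$ is finite and that the identical report $\mathbf q$ gains at least $w_{\mathcal C}v$ in every state. □

By (1), $V$ is nonnegative, does not decrease when members are added, and is positive exactly when the members disagree. If an identical report $\mathbf q$ gains the same amount in every state, that amount is $\sum_iw_iD(\mathbf q,\mathbf p_i)\ge V(\mathcal C)$, so it equals $V(\mathcal C)$. Thus $V$ agrees with the state-independent surpluses that Chun and Shachter computed for binary events and for the quadratic, logarithmic and spherical rules.

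The intermediary knows the wagers and has a joint distribution over the forecasts. She chooses $\mathcal C$, learns its members' forecasts, and then chooses their reports. Her expected surplus is

$$u(\mathcal C)=\mathbb E\left[\left(1-\frac{w_{\mathcal C}}{w_{\mathcal N}}\right)V(\mathcal C)\right].$$

We call $\mathcal C$ *optimal* if it maximizes $u$ and $0<u(\mathcal C)<\infty$. With equal wagers and exchangeable forecasts only the size of the coalition matters, and we write

$$f(c)=\mathbb E\,V(\{1,\dots,c\}),\qquad u(c)=\left(1-\frac cn\right)f(c).$$

Table 1 summarizes our results for equal wagers.

Table 1: Size $c$ of an optimal coalition with equal wagers

| Forecasts | Bound | Sharpness |
|---|---|---|
| Any joint distribution | $c\le \frac{m}{m+1}(n+1)$ | Within one player for all $n>m$ |
| Exchangeable | $c\ge\frac{n-1}{2}$ | Quadratic rule has $c$ nearest $\frac{n+1}2$ |
| Fixed i.i.d. sequence | Limit points of $\frac cn$ lie in $[\frac12,\frac m{m+1}]$ | Every value is a limit |
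| Fixed exchangeable sequence, integrable scores | $c=\frac n2+o(n)$ | Can fail without integrability |
| Fixed exchangeable sequence, square-integrable scores | $c=\frac n2+O(\sqrt n)$ | Exponent cannot be lowered |
| Known in advance | $c\le\frac n2+\sqrt{(m-1)n/2}$ | Order $\sqrt{mn}$ is attained for $n\ge400m$ |

## 3 Bounds on Coalition Size

Expelling a member costs the coalition his contribution to $V$, but adds one more outsider to pay for the surplus. A large coalition can be optimal only if all of its members contribute enough. In this section we show that the number of states limits the total of these contributions.

### 3.1 Marginal Contributions

We first divide the coalition's gain into one vector of state-contingent gains for each member.

**Lemma 2** (Partial Participation). *For every nonempty coalition $\mathcal C$ there are vectors $\mathbf y_i\in\mathbb R^m$, $i\in\mathcal C$, with $\sum_i\mathbf y_i=V(\mathcal C)\mathbf 1$ and the following property. If $\lambda\in[0,1]^{\mathcal C}$ and $\sum_i\lambda_i\mathbf y_i=v\mathbf 1$, then*

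$$0\le v\le V(\{i:\lambda_i>0\}).$$

*Proof.* Take $\mathbf q$ from Lemma 1 and let

$$\mathbf z=\sum_{i\in\mathcal C}w_i[\mathbf s(\mathbf q)-\mathbf s(\mathbf p_i)]-V(\mathcal C)\mathbf 1,\qquad \mathbf y_i=w_i[\mathbf s(\mathbf q)-\mathbf s(\mathbf p_i)]-\frac{\mathbf z}{c}.$$

The $\mathbf y_i$ have the required sum. Lemma 1 gives $\mathbf z\ge0$ and $\mathbf q\cdot\mathbf z=0$. Therefore $\mathbf x\cdot\mathbf y_i\le w_iD(\mathbf x,\mathbf p_i)$ for all $\mathbf x\in\Delta_m$, with equality at $\mathbf x=\mathbf q$. Taking $\mathbf x=\mathbf q$ gives $v=\sum_i\lambda_iw_iD(\mathbf q,\mathbf p_i)\ge0$. For any $\mathbf x$,

$$v=\sum_i\lambda_i\,\mathbf x\cdot\mathbf y_i\le\sum_i\lambda_iw_iD(\mathbf x,\mathbf p_i)\le\sum_{i:\lambda_i>0}w_iD(\mathbf x,\mathbf p_i).$$

Minimizing over $\mathbf x$ completes the proof. □

We can now split the coalition's arbitrage into smaller arbitrages, each using part of the wagers of at most $m$ members. The splitting is the standard decomposition into vectors of minimal support (Rockafellar 1969). The resulting inequality plays a role like that of the bound on the number of essential constraints in a linear program, as used by Gärtner and Welzl (2001).

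**Theorem 1** (Total Marginal Contribution). *For any wagers, forecasts and coalition $\mathcal C$,*

$$V(\mathcal C)\ \le\ \sum_{i\in\mathcal C}\big[V(\mathcal C)-V(\mathcal C\setminus\{i\})\big]\ \le\ m\,V(\mathcal C).$$

*Proof.* We may assume that $\mathcal C$ is nonempty. Let $\mathbf q$ attain the minimum in (1) for $\mathcal C$. Then $V(\mathcal C\setminus\{i\})\le V(\mathcal C)-w_iD(\mathbf q,\mathbf p_i)$, and summing over $i$ gives the first inequality.

For the second, take the vectors of Lemma 2 and consider the cone

$$K=\Big\{\lambda\in\mathbb R^{\mathcal C}:\ \lambda\ge0,\ \ \sum_i\lambda_i\mathbf y_i\text{ is a multiple of }\mathbf 1\Big\}.$$

It is cut out of the nonnegative orthant by $m-1$ homogeneous equations. If $\lambda\in K$ has more than $m$ positive coordinates, the solutions supported on those coordinates form a space of dimension at least two. Then $\lambda$ can be perturbed both ways in a direction not parallel to itself, so it does not lie on an extreme ray.

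The cone is generated by its extreme rays and contains $(1,\dots,1)$. We can therefore write

$$(1,\dots,1)=\sum_\nu\lambda^\nu,\qquad\sum_i\lambda_i^\nu\mathbf y_i=v_\nu\mathbf 1,$$

where the sum over $\nu$ is finite and each $\lambda^\nu\in[0,1]^{\mathcal C}$ has at most $m$ positive coordinates. By Lemma 2, $v_\nu\ge0$ and $\sum_\nu v_\nu=V(\mathcal C)$.

Fix $i$ and add up those $\lambda^\nu$ with $\lambda^\nu_i=0$. The sum lies in $[0,1]^{\mathcal C}$ and vanishes at $i$. Lemma 2 and the monotonicity of $V$ give $V(\mathcal C\setminus\{i\})\ge\sum_{\nu:\lambda_i^\nu=0}v_\nu$, that is,

$$V(\mathcal C)-V(\mathcal C\setminus\{i\})\le\sum_{\nu:\lambda^\nu_i>0}v_\nu.$$

When we sum over $i$, each $v_\nu$ appears at most $m$ times. □

### 3.2 Optimal Coalitions

**Theorem 2** (Range of Optimal Sizes). *Given any wagers and any joint distribution of forecasts, every optimal coalition satisfies*

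$$w_{\mathcal C}\le\frac m{m+1}\Big(w_{\mathcal N}+\max_iw_i\Big).$$

*In particular, with equal wagers $c\le m(n+1)/(m+1)$. If the wagers are equal and the forecasts are exchangeable, then also $c\ge(n-1)/2$.*

*Proof.* An optimal $\mathcal C$ has $w_{\mathcal C}<w_{\mathcal N}$ and $0<\mathbb EV(\mathcal C)<\infty$. The inequality $u(\mathcal C\setminus\{i\})\le u(\mathcal C)$ rearranges to

$$\mathbb E\big[V(\mathcal C)-V(\mathcal C\setminus\{i\})\big]\ge\frac{w_i}{w_{\mathcal N}-w_{\mathcal C}+w_i}\,\mathbb EV(\mathcal C).$$

Summing over $i\in\mathcal C$ and applying Theorem 1,

$$m\ge\sum_{i\in\mathcal C}\frac{w_i}{w_{\mathcal N}-w_{\mathcal C}+w_i}\ge\frac{w_{\mathcal C}}{w_{\mathcal N}-w_{\mathcal C}+\max_iw_i}.$$

This is the upper bound.

With equal wagers and exchangeable forecasts, Theorem 1 gives

$$(c-m)f(c)\le c\,f(c-1)\le(c-1)f(c)\tag{2}$$

whenever $f(c)$ is finite. Hence $f(c)/c$ is nondecreasing. If an optimal size had $c<(n-1)/2$, then

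$$\frac{u(c+1)}{u(c)}\ge\frac{(c+1)(n-c-1)}{c(n-c)}=1+\frac{n-2c-1}{c(n-c)}>1,$$

a contradiction. □

**Example 1** (Quadratic Scoring Rule). For $s_j(\mathbf r)=2r_j-\|\mathbf r\|_2^2$ and equal wagers,

$$V(\mathcal C)=\frac1c\sum_{\substack{i<k\\ i,k\in\mathcal C}}\|\mathbf p_i-\mathbf p_k\|_2^2.$$

With exchangeable forecasts, $u(c)$ is proportional to $(n-c)(c-1)$. The optimal sizes are the integers nearest $(n+1)/2$, so the quadratic rule lies at the bottom of the range in Theorem 2.

## 4 Large Coalitions with the Logarithmic Scoring Rule

In this section wagers are equal and the rule is logarithmic, which is the Kilgour-Gerchak mechanism studied by Johnstone (2007). We describe a forecast by a vector $\mathbf X_i\in[0,\infty)^m$, setting

$$p_{ij}=\frac{e^{-X_{ij}}}{\sum_ke^{-X_{ik}}}.$$

We can think of $X_{ij}$ as player $i$'s evidence against state $E_j$.

Let $\sigma(\mathbf x)=-\log\sum_je^{-x_j}$. The best identical report is the normalized geometric mean of the forecasts, and equation (8) of Chun and Shachter gives

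$$V(\mathcal C)=-c\log\sum_j\prod_{i\in\mathcal C}p_{ij}^{1/c}=c\,\sigma\Big(\frac1c\sum_{i\in\mathcal C}\mathbf X_i\Big)-\sum_{i\in\mathcal C}\sigma(\mathbf X_i).$$

Since $\min_jx_j-\log m\le\sigma(\mathbf x)\le\min_jx_j$,

$$|V(\mathcal C)-M(\mathcal C)|\le c\log m,\qquad\text{where}\quad M(\mathcal C)=\min_j\sum_{i\in\mathcal C}X_{ij}-\sum_{i\in\mathcal C}\min_jX_{ij}.\tag{3}$$

A coalition thus earns a large surplus when its members jointly hold strong evidence against every state, although none of them does so alone. When such evidence is rare, the expected surplus grows faster than linearly in the number of members.

### 4.1 A Fixed Number of Players

Our first example also applies to Chun and Shachter's generalized logarithmic rule,

$$s_j(\mathbf r)=\log(r_j+l)+l\sum_k\log(r_k+l).$$

This rule is bounded for $l>0$. It can be rescaled to $[0,1]$ for use in a weighted-score mechanism without changing the optimal coalitions.

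**Theorem 3** (Attaining the Upper Bound). *Given $n>m$ and equal wagers, there is a distribution on $m$ positive forecasts such that, under the logarithmic rule with i.i.d. forecasts, an optimal coalition exists and every optimal size satisfies*

$$c\ge\frac{m(n+1)}{m+1}-1.$$

*If $m+1$ does not divide $n+1$, the unique optimal size is $\lfloor m(n+1)/(m+1)\rfloor$. The same statements hold for the generalized logarithmic rule when $l>0$ is small enough, depending on $n$ and $m$.*

*Proof.* Let $\pi>0$ be small and $L=\pi^{-m}$. For each $j=2,\dots,m$, a player has type $j$ with probability $\pi$, and then $\mathbf X_i=nL\mathbf e_j$. Otherwise he has type 1 and $\mathbf X_i=L\mathbf e_1$.

Every player has $\min_jX_{ij}=0$. If all of the types $2,\dots,m$ occur in $\mathcal C$, then $M(\mathcal C)$ is $L$ times the number of members of type 1. Otherwise $M(\mathcal C)=0$.

Write $(c)_k=c(c-1)\cdots(c-k+1)$. The probability that $c-1$ given players include all of the types $2,\dots,m$ is $(c-1)_{m-1}\pi^{m-1}+O(\pi^m)$. Summing over the members who might have type 1,

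$$\mathbb EM(\mathcal C)=Lc\,\big(1-(m-1)\pi\big)\big[(c-1)_{m-1}\pi^{m-1}+O(\pi^m)\big].$$

By (3), $\pi f(c)\to(c)_m$ as $\pi\to0$. There are finitely many sizes, so for small $\pi$ every optimal size maximizes $h(c)=(n-c)(c)_m$.

Now $h(c)=0$ for $c<m$, and $h(m)>0$. For $m<c\le n$,

$$\frac{h(c)}{h(c-1)}=\frac{c(n-c)}{(c-m)(n-c+1)}=1+\frac{m(n+1)-(m+1)c}{(c-m)(n-c+1)}.$$

Let $\kappa=m(n+1)/(m+1)$, which exceeds $m$. The maximizers of $h$ are $\lfloor\kappa\rfloor$ and, when $\kappa$ is an integer, $\kappa-1$. This proves the claim for the logarithmic rule.

For the generalized rule, $G(\mathbf x)=\sum_j(x_j+l)\log(x_j+l)$ converges uniformly to its logarithmic counterpart as $l\to0$. The scores of the $m$ forecasts also converge. By (1), each $u(c)$ converges, so the sizes that do not maximize $h$ remain suboptimal for small $l$. □

### 4.2 A Fixed Distribution of Forecasts

The distribution in Theorem 3 depends on $n$. We next fix the distribution and let the population grow, as in Chun and Shachter's argument.

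**Theorem 4** (Limiting Fractions). *Given any $\rho\in[\frac12,\frac m{m+1}]$, there is a distribution on positive forecasts with the following property. Under the logarithmic rule with equal wagers and i.i.d. forecasts, every coalition has finite expected surplus, optimal sizes $c_n$ exist for $n\ge3$, and any choice of them satisfies $c_n/n\to\rho$. No limit outside this interval is possible for i.i.d. forecasts and equal wagers under any continuous strictly proper rule.*

*Proof.* The last statement follows from Theorem 2. For $\rho=1/2$ we can take two equally likely positive forecasts, by Theorem 5 below.

For $\rho>1/2$, let $\gamma=\rho/(1-\rho)\in(1,m]$. It suffices to find a nondegenerate distribution for which $f$ is finite and

$$\frac{f(\lfloor tn\rfloor)}{f(n)}\to t^\gamma\qquad\text{for every }t\in[0,1].\tag{4}$$

Indeed, the functions on the left are monotone in $t$ and the limit is continuous, so the convergence is uniform. Then $u(c)/f(n)=(1-c/n)(c/n)^\gamma+o(1)$ uniformly in $c$. The function $(1-t)t^\gamma$ has its unique maximum on $[0,1]$ at $\gamma/(\gamma+1)=\rho$, so $c_n/n\to\rho$.

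Suppose that $\gamma<m$, and put $\alpha=1/\gamma\in(1/m,1)$. Let all the $X_{ij}$ be independent with the positive stable distribution defined by $\mathbb Ee^{-tX}=e^{-t^\alpha}$ for $t\ge0$ (Feller 1971, section XIII.6). By Markov's inequality,

$$\Pr(X>t)\le\frac{\mathbb E[1-e^{-X/t}]}{1-e^{-1}}\le2t^{-\alpha}.$$

Because $m\alpha>1$, the constant

$$\mu=\mathbb E\min_jX_{1j}=\int_0^\infty\Pr(X>t)^m\,dt$$

is positive and finite. The Laplace transform shows that $\mathbf X_1+\dots+\mathbf X_c$ has the distribution of $c^{\gamma}\mathbf X_1$. Therefore $\mathbb EM(\mathcal C)=\mu(c^\gamma-c)$, and (3) gives $f(c)=\mu c^\gamma+O(c)$. This proves (4).

The endpoint $\gamma=m$ is treated in Appendix A. □

The examples with $\rho>1/2$ have equal wagers, exchangeable forecasts and arbitrage with identical reports, as Theorem 5 of Chun and Shachter requires. Their argument treats the expected gain per member, $f(c)/c$, as constant for large $c$. Here it is finite for every $c$ but grows without bound. This is possible because $\mathbb E\log p_{ij}=-\infty$.

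## 5 Coalitions of About Half the Players

In the examples of Theorem 3, the intermediary recruits widely in the hope of finding a few valuable members. We now show that the incentive to go much beyond half disappears if the scores obey a law of large numbers, or if she knows the forecasts in advance.

### 5.1 Integrable Scores

**Theorem 5** (One-Half Rule with Integrable Scores). *Given equal wagers and a fixed scoring rule, let the forecasts be the first $n$ terms of a fixed infinite exchangeable sequence with $\Pr(\mathbf p_1\ne\mathbf p_2)>0$. Let $c_n$ be any optimal size.*

*(a) If $\mathbb E\|\mathbf s(\mathbf p_1)\|_2<\infty$, then $c_n=n/2+o(n)$.*

*(b) If $\mathbb E\|\mathbf s(\mathbf p_1)\|_2^2<\infty$, then $c_n=n/2+O(\sqrt n)$.*

*(c) For every $\epsilon>0$ there are a bounded rule for a binary event and an i.i.d. sequence of forecasts for which $c_n\ge n/2+n^{1/2-\epsilon}$ for all large $n$.*

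*Proof.* Let $H(\mathbf z)=\max_{\mathbf x\in\Delta_m}[\mathbf x\cdot\mathbf z-G(\mathbf x)]$. This function is convex and is 1-Lipschitz in the norm $\|\cdot\|_\infty$. By de Finetti's theorem, the forecasts are conditionally i.i.d. given a random distribution. Let $\boldsymbol\mu$ be the conditional mean of $\mathbf s(\mathbf p_1)$, and let $\mathbf Z_c=\sum_{i\le c}[\mathbf s(\mathbf p_i)-\boldsymbol\mu]$. By (1),

$$g(c):=\frac{f(c)}c=-\mathbb E\,H\Big(\boldsymbol\mu+\frac{\mathbf Z_c}c\Big).$$

For $c\ge2$, apply Jensen's inequality conditionally on the random distribution and the first $c-1$ forecasts, and then use the Lipschitz bound:

$$\mathbb EH\Big(\boldsymbol\mu+\frac{\mathbf Z_c}c\Big)\ge\mathbb EH\Big(\boldsymbol\mu+\frac{\mathbf Z_{c-1}}c\Big)\ge\mathbb EH\Big(\boldsymbol\mu+\frac{\mathbf Z_{c-1}}{c-1}\Big)-\frac{\mathbb E\|\mathbf Z_{c-1}\|_\infty}{c(c-1)}.$$

Since $\mathbf Z_c$ is a martingale, $\mathbb E\|\mathbf Z_c\|_\infty$ is nondecreasing. Hence, for $2\le c\le n$,

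$$g(c)-g(c-1)\le\frac{\mathbb E\|\mathbf Z_n\|_\infty}{c(c-1)}.$$

Suppose that $c=c_n>(n+1)/2$. The inequality $u(c)\ge u(c-1)$ gives

$$(2c-n-1)\,g(c)\le(c-1)(n-c+1)\,[g(c)-g(c-1)]\le\mathbb E\|\mathbf Z_n\|_\infty.$$

By (2), $g(c)\ge g(2)=f(2)/2>0$. Together with Theorem 2, this shows that every optimal size satisfies

$$\frac{n-1}2\le c_n\le\frac{n+1}2+\frac{\mathbb E\|\mathbf Z_n\|_\infty}{f(2)}.$$

In case (a), the $L^1$ law of large numbers, applied conditionally, and dominated convergence give $\mathbb E\|\mathbf Z_n\|_\infty=o(n)$. In case (b), orthogonality of the increments gives $\mathbb E\|\mathbf Z_n\|_\infty\le(n\,\mathbb E\|\mathbf s(\mathbf p_1)\|_2^2)^{1/2}$. The example for (c) is given in Appendix B. □

The constant in (b) depends on the rule and the distribution. Theorem 3 shows that the convergence of $c_n/n$ to $1/2$ is not uniform over them, even among rules with scores in $[0,1]$.

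### 5.2 Known Forecasts

Now suppose that the intermediary sees all of the forecasts before she chooses the members, so that $u(\mathcal C)=(1-c/n)V(\mathcal C)$. We construct a smaller coalition by passing to a vertex of a polytope, a rounding method familiar from Beck and Fiala (1981).

**Theorem 6** (Optimal Size with Known Forecasts). *Given equal wagers and known forecasts, every optimal coalition satisfies*

$$c\le\frac n2+\sqrt{\frac{(m-1)n}2}.$$

*For every $n\ge400m$ there are positive forecasts for which, under the logarithmic rule, the optimal coalition is unique and has $c\ge n/2+\sqrt{mn}/13$.*

*Proof.* Let $\mathcal C$ be optimal. We may assume that $c>n/2$ and $n>2(m-1)$, since otherwise the bound is immediate. Let $h=\lfloor(n-m+1)/2\rfloor$, so that $1\le h<c$. With the vectors of Lemma 2, consider the polytope

$$P=\Big\{\lambda\in[0,1]^{\mathcal C}:\ \sum_i\lambda_i\mathbf y_i=\frac hc\,V(\mathcal C)\,\mathbf 1\Big\}.$$

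It contains the constant vector with entries $h/c$, so it has a vertex $\lambda$ with $\sum_i\lambda_i\le h$. There are $m$ equality constraints, so at most $m$ coordinates of this vertex lie strictly between 0 and 1. If any coordinate does, then at most $h-1$ coordinates equal 1. If none does, then at most $h$ are positive. In both cases $\mathcal B=\{i:\lambda_i>0\}$ has at most $h+m-1$ members.

Lemma 2 gives $V(\mathcal B)\ge(h/c)V(\mathcal C)$. Since $u(\mathcal C)\ge u(\mathcal B)$ and $V(\mathcal C)>0$,

$$c(n-c)\ge h(n-m+1-h)\ge\frac{(n-m+1)^2-1}4.$$

Therefore

$$\Big(c-\frac n2\Big)^2=\frac{n^2}4-c(n-c)\le\frac{2n(m-1)-(m-1)^2+1}4\le\frac{(m-1)n}2.$$

The matching example is given in Appendix C. □

## 6 Conclusions

For continuous strictly proper rules with equal wagers and exchangeable forecasts, one half is the lower end of a range of optimal coalition fractions. The upper end is $m/(m+1)$, and the logarithmic rule attains the whole range in the limit. Self-financing therefore gives a single intermediary a reason to leave about $n/(m+1)$ players outside her coalition, and in general no more. A decision maker can count on about half being left outside if the population is large for a given distribution with integrable scores, or if the intermediary knows the forecasts in advance and $n$ is large relative to $m$.

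Our logarithmic examples use forecasts very close to the boundary of the simplex. They mark the limits of what can be guaranteed, and we do not claim that they describe typical panels.

Two questions remain open. The quadratic rule obeys the one-half rule uniformly over exchangeable distributions and the logarithmic rule does not, but we have no characterization of the rules that do. We also do not know the best constant multiplying $\sqrt{mn}$ in Theorem 6.

## A Proof of Theorem 4 at the Upper Endpoint

We need a distribution satisfying (4) with $\gamma=m$. Let the $X_{ij}$ be independent copies of a variable $X$ with

$$\Pr(X>t)=T(t):=\frac{t^{-1/m}}{\log t}\qquad(t\ge e),$$

and with the remaining probability at zero. Since $1/m<1$, splitting the integral $\int_0^t\Pr(X>x)\,dx$ at $\sqrt t$ shows that $\mathbb E\min(X,t)=O(tT(t))$.

Let $Y_c=X_1+\dots+X_c$ be a sum of independent copies of $X$, and fix $\eta\in(0,1)$. If $Y_c>t$ and every summand is at most $(1-\eta)t$, then

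$$\sum_{i\ne k}\min(X_i,t)\min(X_k,t)=\sum_iX_i(Y_c-X_i)\ge\eta t^2.$$

By Markov's inequality, this event has probability $O((cT(t))^2/\eta)$. Also, $Y_c>t$ whenever some summand exceeds $t$. For large $t$ we therefore have

$$cT(t)-\tfrac12(cT(t))^2\le\Pr(Y_c>t)\le cT((1-\eta)t)+O\big((cT(t))^2/\eta\big).$$

Put $t_c=c^m(\log c)^{1/2-m}$. Then $\log t_c\sim m\log c$ and

$$cT(t_c)=\frac{(\log c)^{1-1/(2m)}}{\log t_c}\to0.$$

The function $T$ is decreasing, and $T((1-\eta)t)/T(t)\to(1-\eta)^{-1/m}$ as $t\to\infty$. Letting $c\to\infty$ and then $\eta\to0$, we obtain $\Pr(Y_c>t)=(1+o(1))\,cT(t)$ uniformly for $t\ge t_c$. Hence

$$\begin{aligned}\mathbb E\min_j\sum_{i\le c}X_{ij}&=\int_0^\infty\Pr(Y_c>t)^m\,dt\\&=O(t_c)+(1+o(1))\,c^m\int_{t_c}^\infty\frac{dt}{t(\log t)^m}\\&\sim\frac{c^m}{(m-1)(m\log c)^{m-1}}.\end{aligned}$$

The left side is finite for large $c$. By monotonicity it is finite for all $c$, including $c=1$. By (3), $f(c)$ differs from it by $O(c)$, so $f(c)$ is finite and has the same asymptotic form. This proves (4) with $\gamma=m$. □

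## B Proof of Theorem 5(c)

Choose $\beta$ with $1<\beta<\min(2,1+2\epsilon)$, and let $k=\beta/(\beta-1)$. Describe a binary forecast $\mathbf x$ by $\theta=x_1-x_2\in[-1,1]$, and let $G(\theta)=|\theta|^k/k$. The scores

$$s_1=G(\theta)+(1-\theta)G'(\theta),\qquad s_2=G(\theta)-(1+\theta)G'(\theta)$$

define a bounded continuous rule with expected score $G$. It is strictly proper because $G$ is strictly convex.

Let the forecasts $\theta_i$ be independent and equally likely to be $1$ or $-1$. Then $D(\theta,\theta_i)=|\theta|^k/k-\theta_i\theta+1/\beta$. Write $A_c$ for the average of $\theta_1,\dots,\theta_c$, and let $\phi(x)=|x|^\beta/\beta$. Minimizing in (1) gives

$$g(c)=\frac{f(c)}c=\frac1\beta-\mathbb E\,\phi(A_c).$$

By symmetry $\mathbb E[A_c\mid A_{c+1}]=A_{c+1}$, so

$$g(c+1)-g(c)=\mathbb E\big[\phi(A_c)-\phi(A_{c+1})-\phi'(A_{c+1})(A_c-A_{c+1})\big].$$

The quantity in brackets is nonnegative by convexity.

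Let $c\ge16$. By Chebyshev's inequality, $|A_c|\le2/\sqrt c$ with probability at least $3/4$. On that event,

$$|A_c-A_{c+1}|=\frac{|A_c-\theta_{c+1}|}{c+1}\ge\frac1{2(c+1)},\qquad|A_{c+1}|\le\frac3{\sqrt c}.$$

The derivative $\phi'$ is absolutely continuous, and $\phi''(x)\ge(\beta-1)(3/\sqrt c)^{\beta-2}$ for $0<|x|\le3/\sqrt c$. Taylor's formula with integral remainder now gives a constant $a>0$, depending only on $\beta$, such that

$$g(c+1)-g(c)\ge a\,c^{-1-\beta/2}.$$

For $c=c_n$, the inequality $u(c)\ge u(c+1)$ is equivalent to

$$(2c+1-n)\,g(c)\ge(c+1)(n-c-1)\,[g(c+1)-g(c)].$$

Here $0<g(c)\le1$, and Theorem 2 gives $(n-1)/2\le c\le2(n+1)/3$. Thus $2c_n+1-n\ge a'n^{1-\beta/2}$ for some $a'>0$ and all large $n$. Since $1-\beta/2>1/2-\epsilon$, the claim follows. □

## C Proof of the Lower Bound in Theorem 6

Let $n\ge400m$, and define

$$b=\Big\lfloor\frac m2\Big\rfloor,\qquad d=\Big\lfloor\sqrt{\frac n{4b}}\Big\rfloor,\qquad k=\Big\lfloor\frac{n-bd}{2m}\Big\rfloor,\qquad c=mk+bd,\qquad\delta=2c-n.$$

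Then $bd-2m<\delta\le bd\le\sqrt{bn}/2$, which gives $c<n$ and $k\ge1$. Since $m/3\le b\le m/2$ and $m\le\sqrt{mn}/20$,

$$c-\frac n2=\frac\delta2>\frac{\sqrt{bn}}4-\frac b2-m\ge\Big(\frac17-\frac1{16}\Big)\sqrt{mn}>\frac{\sqrt{mn}}{13}.$$

In particular $\delta>0$, and

$$2\delta d\le2bd^2\le\frac n2\le c.\tag{5}$$

Let $n_j=k+d$ for $j\le b$ and $n_j=k$ for $j>b$. For each state $j$, take $n_j$ players of type $j$, with $\mathbf X_i=(L/n_j)\mathbf e_j$ in the notation of section 4. These $c$ players form the coalition $\mathcal C$. The other $n-c$ players have $\mathbf X_i=\mathbf 0$.

For any coalition $\mathcal B$, the ratio $M(\mathcal B)/L$ is the smallest fraction of any type that $\mathcal B$ contains. It does not depend on $L$, and it equals 1 for $\mathcal C$. We claim that

$$(n-|\mathcal B|)\,\frac{M(\mathcal B)}L<n-c\qquad\text{for every }\mathcal B\ne\mathcal C.\tag{6}$$

This is clear if $\mathcal B$ strictly contains $\mathcal C$. Otherwise $M(\mathcal B)/L=1-\tau$ for some $\tau\in(0,1]$, and $\mathcal B$ omits at most $\lfloor\tau n_j\rfloor$ players of type $j$. Write $\{x\}$ for the fractional part of $x$, and let $R=\sum_j\{\tau n_j\}$. Then $n-|\mathcal B|\le n-c+\tau c-R$, so

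$$(n-|\mathcal B|)(1-\tau)-(n-c)\le\tau\delta-\tau^2c-(1-\tau)R.\tag{7}$$

If $\tau>\delta/c$, the right side of (7) is negative.

If $\tau\le\delta/c$, then (5) gives $\tau d\le1/2$. It follows that

$$\{\tau k\}+\{\tau(k+d)\}\ge\tau d.$$

Indeed, if $\{\tau k\}+\tau d<1$ then the second term is at least $\tau d$, and otherwise the first term is at least $1-\tau d\ge\tau d$. There are $b$ types of size $k+d$ and at least $b$ of size $k$, so $R\ge b\tau d$. The right side of (7) is then at most

$$\tau(\delta-bd)-\tau^2(c-bd)\le-\tau^2mk<0.$$

This proves (6).

By (3), $V(\mathcal B)/L-M(\mathcal B)/L\to0$ as $L\to\infty$ for each of the finitely many coalitions. Hence $\mathcal C$ is the unique optimal coalition when $L$ is large. □
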